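\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{cite}
\allowdisplaybreaks
\def\supp{\mathrm{supp}\,}
\def\rmd{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\renewcommand{\theenumi}{\roman{enumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[STFT phase retrieval at nonuniform times]
{Two-Window STFT Phase Retrieval at Nonuniform Times and the Rauzy Gasket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study STFT phase retrieval with two conjugate symmetric window functions
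supported in $[-B,B]$ when the sampling times form an arbitrary discrete set.
We characterize the sets which determine all nonseparable locally integrable
signals in terms of the reflections of the windows about their centres.
The optimal density of such sets is $1/B$, although their gaps may be
arbitrarily close to $2B$. We classify all unions of two shifted lattices;
for square integrable signals the answer depends on the parity of the
denominator of the shift. We also classify all sets whose gaps take finitely
many values and occur in equal pairs. For three gap lengths with sum $2B$,
uniqueness holds exactly at the non-rational points of the Rauzy gasket.
Finally, we find the least number of lines needed for periodic signals of any
period.
\end{abstract}

\maketitle

\section{Introduction}

Detectors in optics and diffraction imaging record intensities, and many
methods in audio processing keep only a spectrogram. In both cases a signal
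$f$ has to be found from the moduli of linear measurements. These moduli do not
change when $f$ is multiplied by an element of
$\mathbb T=\{z\in\mathbb C:|z|=1\}$, so one asks for recovery up to a global
phase. We refer to \cite{GKR} for a survey.

We take as measurements the short-time Fourier transform (STFT)
\[
 \V_\phi f(t,\omega)=\int_\R f(x)\overline{\phi(x-t)}e^{-2\pi ix\omega}\,\rmd x .
\]
When $|\V_\phi f|$ is known on the whole plane, uniqueness holds for large
classes of windows and signals \cite{GKR,Bartusel}. Sampling changes the
picture. No lattice determines all of $L^2(\R)$, as Alaifari and Wellershoff
\cite{AW} proved for the Gaussian window and Grohs and Liehr \cite{GL} for every
window. Uniqueness is restored by four windows on a lattice \cite{GLR,SZ} or,
for suitable windows, by a uniformly discrete set which is not a lattice
\cite{DGLT}.

Chen, Lu, Sun and Zhao \cite{CLSZ} used two compactly supported windows, which
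we fix throughout. Let $B>0$, $1\le p\le\infty$ and $0<b\le 1/(2B)$. Let
$\phi\in L^{p'}(\R)$ satisfy
\[
 \supp\phi\subset[-B,B],\qquad \overline{\phi(-x)}=\phi(x),\qquad
 \phi\ne0\ \text{ a.e. on }[-B,B],
\]
and put $\psi(x)=\phi(x)(e^{2\pi ibx}-1)$. The measurements are
\begin{equation}\label{eq:data}
 \{|\V_\phi f(t,n/(4B))|,\ |\V_\psi f(t,n/(4B))|:\ t\in\Lambda,\ n\in\Z\}.
\end{equation}
For $\Lambda=a\Z$ with $a\le B$ and $p<\infty$, they proved that \eqref{eq:data}
determines every $f\in L^p(\R)$ which vanishes on no interval of length $2B-a$,
and that $a>B$ is not allowed. For locally integrable signals they added one
time incommensurable with $a$, and for signals of period at most $2B$ they used
two times. In \cite{CLSZ2} the same authors gave reconstruction algorithms for
$\Lambda=a\Z$. They also showed that the rectangular window alone fails on every
finite union of translates of $a\Z$.

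In this paper we ask which sets $\Lambda$ can replace $a\Z$. By a \emph{time set}
we mean a strictly increasing sequence $\Lambda=\{t_j\}_{j\in J}$ of one of two
kinds. Either $J=\Z$ and $t_j\to\pm\infty$ as $j\to\pm\infty$, and we put
$\Omega=\R$; or $J$ is a finite set of consecutive integers, and we put
$\Omega=(\min\Lambda-B,\max\Lambda+B)$. The numbers $t_{j+1}-t_j$ are the
\emph{gaps}. A \emph{signal} is a function on $\Omega$ which is in $L^p$ on
bounded subsets of $\Omega$. Thus signals form $L^p_{loc}(\R)$ in the first case
and $L^p(\Omega)$ in the second. We always assume that $0\le L<2B$.

\begin{definition}
For $L>0$, a signal is $L$-nonseparable if there is no interval of length $L$ in
$\Omega$ on which it vanishes a.e. It is $0$-nonseparable if this holds for every
$L>0$.

We call $\Lambda$ an $L$-uniqueness set if, whenever $f$ is $L$-nonseparable and
$g$ is any signal with the same measurements \eqref{eq:data}, we have
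$f=\lambda g$ for some $\lambda\in\mathbb T$. If $J=\Z$ and this is required only
for $f,g\in L^p(\R)$, we call $\Lambda$ an $L$-uniqueness set for $L^p(\R)$.
\end{definition}

We characterize all $L$-uniqueness sets in Theorem~\ref{thm:crit}. The condition
concerns the reflections of the intervals $(t_j-B,t_j+B)$ about their centres. It
implies that every open interval of length $nB$ contains at least $n-1$ points of
an infinite uniqueness set, and this is sharp (Theorem~\ref{thm:dens}). So the
restriction $a\le B$ survives as a bound on the average gap. It does not survive
as a bound on individual gaps, as the following classification shows.

\begin{theorem}\label{thm:two}
Let $0<s<P$, $\Lambda=P\Z\cup(s+P\Z)$ and $0\le L\le\max\{0,2B-P\}$.
\begin{enumerate}
\item $\Lambda$ is an $L$-uniqueness set if and only if $P\le2B$ and $s/P$ is
irrational.
\item For $p<\infty$, $\Lambda$ is an $L$-uniqueness set for $L^p(\R)$ if and
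only if
\begin{equation}\label{eq:thr}
 2B\ge\begin{cases}
 (1+1/q)P, & \text{if $s/P=m/q$ in lowest terms with $q$ odd},\\
 P, & \text{otherwise}.
 \end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

For instance, for $0$-nonseparable signals in $L^2(\R)$ the alternating gaps
$B/2$, $3B/2$ give uniqueness, while the more even gaps $2B/3$, $4B/3$ do not.

Small incommensurable gaps, on the other hand, are not sufficient. We call
$\Lambda$ \emph{paired} if $J=\Z$ or $J=\{0,\dots,2n\}$ with $n\ge1$, the gaps
take finitely many values, and every $t_{2j+1}$ is the midpoint of $t_{2j}$ and
$t_{2j+2}$. In other words, the sampling interval may change after any even
number of steps. Theorem~\ref{thm:paired} classifies the paired uniqueness sets.
Its critical case for three gap lengths involves the \emph{Rauzy gasket}
$\mathcal R$ \cite{AR,Levitt93,AS}. This is the set of points $(x_1,x_2,x_3)$ with
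$x_k\ge0$ and $x_1+x_2+x_3=1$ for which the step ``subtract from a largest
coordinate the sum of the other two'' can be repeated forever without producing a
negative coordinate.

\begin{theorem}\label{thm:gasket}
Let $\Lambda$ be a paired time set whose set of gaps is
$\{a_1,a_2,a_3\}\subset(0,B]$. Suppose that $a_1+a_2+a_3\ge2B$ and
$0\le L\le2B-\max_k a_k$. Then $\Lambda$ is an $L$-uniqueness set if and only if
$a_1+a_2+a_3=2B$ and
\begin{equation}\label{eq:gasket}
 \Big(1-\frac{a_1}B,\ 1-\frac{a_2}B,\ 1-\frac{a_3}B\Big)
 \in\mathcal R\setminus\mathbb Q^3 .
\end{equation}
\end{theorem}

The Hausdorff dimension of $\mathcal R$ lies strictly between $1$ and $2$
\cite{AHS,GM}. Hence already for seven sampling times and square integrable
signals on a bounded interval, the good positions in a two-parameter family form
a fractal.

We also show that signals of an arbitrary period $T$ need exactly
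$\max\{2,\lceil T/B\rceil\}$ sampling times (Theorem~\ref{thm:per}). All our
counterexamples remain valid if one measures at all frequencies with every
conjugate symmetric window supported in $[-B,B]$, in particular with every real
even one.

Section~2 contains the local phase retrieval lemma and some facts on periodic
functions. In Section~3 we treat arbitrary time sets. In Section~4 we apply the
criterion to paired sets, to two shifted lattices and to periodic signals.

\section{Preliminaries}

\subsection{Some notations}
For $j\in J$ we write
\[
 I_j=(t_j-B,t_j+B),\qquad r_j(x)=2t_j-x .
\]
We put $f^*(x)=\overline{f(-x)}$ and
$\hat f(\omega)=\int f(x)e^{-2\pi ix\omega}\,\rmd x$, and we write $f\sim g$ if
$f=\lambda g$ with $\lambda\in\mathbb T$. Sets and functions are measurable,
$|E|$ is the Lebesgue measure of $E$, and identities between functions hold almost
everywhere. A function $h$ has \emph{period $a$ on an interval $I$} if
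$h(x)=h(x+a)$ for a.e.\ $x\in I\cap(I-a)$.

\subsection{Local phase retrieval}
The next lemma is essentially \cite[Lemma 3.2]{CLSZ}, which rests on a theorem of
McDonald \cite{McDonald}; see also \cite{LLW,CLSZ2}. A short proof is given for
completeness.

\begin{lemma}\label{lem:local}
Two signals $f,g$ have the same measurements \eqref{eq:data} at $t=t_j$ if and
only if there is some $\lambda_j\in\mathbb T$ such that
\begin{equation}\label{eq:direct}
 f=\lambda_jg\quad\text{on }I_j
\end{equation}
or
\begin{equation}\label{eq:flip}
 f=\lambda_j\,\overline{g\circ r_j}\quad\text{on }I_j .
\end{equation}
In both cases $|\V_\varphi f(t_j,\cdot)|=|\V_\varphi g(t_j,\cdot)|$ for every
$\varphi=\varphi^*\in L^{p'}(\R)$ supported in $[-B,B]$.
\end{lemma}

\begin{proof}
We may assume that $t_j=0$. If $\varphi=\varphi^*$, then
$g^*\bar\varphi=(g\bar\varphi)^*$, and so
$\V_\varphi g^*(0,\cdot)=\overline{\V_\varphi g(0,\cdot)}$. This proves the last
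assertion and, since $\psi^*=\psi$, the sufficiency.

Conversely, let $F$ and $G$ be the Fourier transforms of $f\bar\phi$ and
$g\bar\phi$. Then $|F|^2-|G|^2$ is the Fourier transform of an integrable function
on $[-2B,2B]$ whose Fourier coefficients vanish. Hence $|F|=|G|$ on $\R$. The
window $\psi$ gives $|F(\cdot+b)-F|=|G(\cdot+b)-G|$ in the same way. Therefore
$K_F=F(\cdot+b)\overline F$ and $K_G=G(\cdot+b)\overline G$ have equal moduli and
equal real parts, so that $(K_F-K_G)(K_F-\overline{K_G})=0$. Both factors are real
analytic, and one of them vanishes identically. Replacing $g$ by $g^*$ if
necessary, we have $K_F=K_G$.

If $F\equiv0$, then $f=g=0$ on $I_j$. Otherwise choose $\omega_0$ such that $F$ has
no zero in $\omega_0+b\Z$. On this set $F/G$ is unimodular, and $K_F=K_G$ shows
that it is a constant $\lambda_j$. Since $2B\le1/b$, the uniqueness of Fourier
coefficients gives $f\bar\phi=\lambda_jg\bar\phi$.
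\end{proof}

\subsection{Locally periodic functions with several periods}
Let $A\subset(0,\infty)$ be finite and nonempty. The fully subtractive algorithm
is defined by
\[
 A_0=A,\qquad m_k=\min A_k,\qquad
 A_{k+1}=\{m_k\}\cup\{a-m_k:\ a\in A_k,\ a>m_k\}.
\]
We put
\begin{equation}\label{eq:beta}
 \beta(A)=\sup_{k\ge0}\,(m_0+\dots+m_{k-1}+2m_k)\in(0,\infty].
\end{equation}
Clearly $\beta(2A)=2\beta(A)$. With $\ell_0=\ell$ and $\ell_{k+1}=\ell_k-m_k$, the
inequality $\beta(A)\le\ell$ means that $\ell_k\ge2m_k$ for all $k$.

The two lemmas below form a version of the Fine--Wilf theorem \cite{FW} for
measurable functions. The reduction step is known from words with several periods
\cite{CMR,TZ} and from pseudogroups of rotations \cite{MN,Levitt93}. For its
relation to $\mathcal R$ and for the ergodic properties of the three-period
system, see \cite{Levitt93,AS,DHS}. We prove the exact form that we need.

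\begin{lemma}\label{lem:FW}
Let $\ell>0$. Every bounded function having all periods $a\in A$ on $(0,\ell)$ is
constant if and only if $\beta(A)\le\ell$.
\end{lemma}

\begin{proof}
Let $\mathcal H_k$ be the set of bounded functions having all periods $a\in A_k$ on
$(0,\ell_k)$. Suppose that $\ell_k\ge2m_k$. Then a function with period $m_k$ on
$(0,\ell_{k+1})$ has a unique extension $h$ with period $m_k$ on $(0,\ell_k)$. For
$a>m_k$ we have
\[
 h(x+a)=h(x+a-m_k),\qquad 0<x<\ell_k-a=\ell_{k+1}-(a-m_k).
\]
Thus $h$ has period $a$ on $(0,\ell_k)$ if and only if it has period $a-m_k$ on
$(0,\ell_{k+1})$. Hence restriction is a bijection from $\mathcal H_k$ onto
$\mathcal H_{k+1}$.

Assume that $\beta(A)>\ell$, and let $k$ be the first index with $\ell_k<2m_k$. Then
$\ell_k>0$. If $x$ is close to $\ell_k/2$, then $x\pm a\notin(0,\ell_k)$ for all
$a\in A_k$. So $\mathcal H_k$ contains the indicator function of a small interval,
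and $\mathcal H_0$ contains a nonconstant function.

Assume that $\beta(A)\le\ell$, and let $h\in\mathcal H_0$. Then $\sum m_k\le\ell$, so
$m_k\to0$. The interval $[0,\ell_k]$ is the union of $[0,\ell_{k+1}]$ and its
translate by $m_k$. By induction, $[0,\ell]$ is a finite union of intervals
$[y,y+\ell_k]$ such that $h(y+\cdot)=h$ on $(0,\ell_k)$. Since $h$ has period $m_k$
on $(0,\ell_k)$, every $x\in(0,\ell)$ lies in a closed interval of length $m_k$ on
which the mean of $h$ is $c_k=m_k^{-1}\int_0^{m_k}h$. Hence $h(x)=\lim c_k$ at every
Lebesgue point $x$, and $h$ is constant.
\end{proof}

\begin{lemma}\label{lem:beta}
\begin{enumerate}
\item If all ratios of elements of $A$ are rational, then $\beta(A)=\infty$.
\item If $a_1/a_2$ is irrational, then $\beta(\{a_1,a_2\})=a_1+a_2$.
\item Let $a_1,a_2,a_3\in(0,B]$ and $a_1+a_2+a_3\ge2B$. Then
$\beta(\{a_1,a_2,a_3\})\le B$ if and only if $a_1+a_2+a_3=2B$ and
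\eqref{eq:gasket} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $A\subset c\Z$ with $c>0$, then $m_k\ge c$ for all $k$.

(ii) Each $A_k$ has two elements, with sum
$\sigma_k=a_1+a_2-(m_0+\dots+m_{k-1})\ge2m_k$. Hence $\beta(A)\le a_1+a_2$ and
$m_k\to0$. For infinitely many $k$ we have $m_{k+1}<m_k$, and then
$\sigma_{k+1}=m_k+m_{k+1}$. Thus $\sigma_k\to0$, which gives equality.

(iii) When $a_1+a_2+a_3=2B$, the point in \eqref{eq:gasket} is rational exactly when
all ratios of $a_1,a_2,a_3$ are rational. By (i), we may therefore assume that some
ratio is irrational. Put $\ell=B$ and $\delta=a_1+a_2+a_3-2B\ge0$. Then
\begin{equation}\label{eq:state}
 a_1+a_2+a_3=2\ell+\delta,\qquad x_\nu:=\ell-a_\nu\ge0\quad(\nu=1,2,3).
\end{equation}
Label the numbers so that $m=a_1$ is the least. Then $x_1$ is the largest coordinate,
$m=x_2+x_3+\delta$, and
\begin{equation}\label{eq:step}
 \ell\ge2m\quad\Longleftrightarrow\quad x_1\ge x_2+x_3+\delta .
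\end{equation}
Suppose that these inequalities hold. If $a_2=m$, then $x_1=x_2$, whence
$x_3=\delta=0$ and $a_3=2m$, contrary to our assumption. So $a_2>m$, and likewise
$a_3>m$. The algorithm therefore passes to the triple $(m,a_2-m,a_3-m)$ and the
length $\ell-m$. This triple again has an irrational ratio and satisfies
\eqref{eq:state} with the same $\delta$, the new coordinates being
$(x_1-m,x_2,x_3)$.

If $\delta>0$, each step lowers $\ell$ by at least $\delta$, so $\ell\ge2m$ fails
eventually. If $\delta=0$, the step is the one which defines $\mathcal R$. By
\eqref{eq:step}, $\ell\ge2m$ then holds at every stage if and only if the initial
point $(x_1,x_2,x_3)/B$ lies in $\mathcal R$.
\end{proof}

\subsection{A cylinder map}
Define $\varepsilon$ on $\R/\Z$ by $\varepsilon=1$ on $[0,1/2)$ and $\varepsilon=-1$
on $[1/2,1)$. We use the following theorem of Conze and Keane \cite{CK}.

\begin{proposition}\label{prop:CK}
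For every irrational $\theta$, the map $(z,n)\mapsto(z+\theta,n+\varepsilon(z))$ of
$(\R/\Z)\times\Z$ is ergodic for the product of Lebesgue measure and counting
measure. That is, every measurable invariant function is constant a.e.
\end{proposition}

\section{Phase retrieval from arbitrary time sets}

The reflections $r_j:I_j\to I_j$ form a system of isometries of the kind studied in
\cite{GLP}. For $K\subset J$ and $E\subset\Omega$, let $\langle E\rangle_K$ be the
set of points which can be moved into $E$ by finitely many (possibly zero)
reflections $r_\nu$, $\nu\in K$, each applied at a point of $I_\nu$. This set is open
if $E$ is open. For $\nu\in K$, its intersection with $I_\nu$ is symmetric about
$t_\nu$. For $j<k$ and $K=\{\nu:j<\nu<k\}$ we put
\[
 U_{jk}=\langle I_j\rangle_K,\qquad V_{jk}=\langle I_k\rangle_K,\qquad
 X_{jk}=U_{jk}\cap V_{jk}.
\]
These are open subsets of $(t_j-B,t_k+B)$.

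\begin{definition}
Two functions $u,v$ on $\Omega$ form a mirror pair if
\begin{equation}\label{eq:mirror}
 u=v\circ r_j\quad\text{on }I_j
\end{equation}
for all $j\in J$. A function $u$ is invariant if $(u,u)$ is a mirror pair, and a set
is invariant if its indicator function is. We call $\Lambda$ ergodic if both members
of every mirror pair are constant.

For $L>0$, we call $\Lambda$ $L$-linked if every $X_{jk}$ contains an interval of
length $L$ up to a null set. We call it $0$-linked if every $X_{jk}$ is nonempty.
\end{definition}

Composing both members of a mirror pair with the same Borel function gives a mirror
pair. So ergodicity needs to be tested only on pairs with values in $\{0,1\}$.

We begin with two lemmas. The first extends the gluing argument in the proof of
\cite[Theorem 4.6]{CLSZ}.

\begin{lemma}\label{lem:glue}
Let $\Lambda$ be $L$-linked. Suppose that $f$ is $L$-nonseparable and that $g$ has
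the same measurements. Then one of the following holds.
\begin{enumerate}
\item For some $\lambda\in\mathbb T$, the function $|f-\lambda g|$ is invariant and
vanishes on some $I_j$.
\item $(|f|,|g|)$ is a mirror pair, and $f\bar g$ and $|f-g|$ are invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $j$ direct if \eqref{eq:direct} holds for some $\lambda_j\in\mathbb T$. If $j$
is not direct, then \eqref{eq:flip} holds by Lemma~\ref{lem:local}, and hence also
$g=\lambda_j\overline{f\circ r_j}$ on $I_j$. It follows that, on $I_j$ and for every
$\mu\in\mathbb T$,
\begin{equation}\label{eq:sym}
 |f|=|g|\circ r_j,\qquad f\bar g=(f\bar g)\circ r_j,\qquad
 |f-\mu g|=|f-\mu g|\circ r_j .
\end{equation}
If no index is direct, this is (ii).

Let $j<k$ be direct indices with no direct index between them. The function
$|f-\lambda_jg|$ vanishes on $I_j$. There are countably many compositions of
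reflections and they preserve null sets, so \eqref{eq:sym} shows that it vanishes on
$U_{jk}$. Likewise $f=\lambda_kg$ on $V_{jk}$. Thus $f=\lambda_jg=\lambda_kg$ on
$X_{jk}$. By the hypotheses, $f\ne0$ on a subset of $X_{jk}$ of positive measure.
Hence $\lambda_j=\lambda_k$.

So all direct indices have the same constant $\lambda$. The function $|f-\lambda g|$
vanishes on $I_j$ when $j$ is direct and is symmetric on $I_j$ otherwise. This is (i).
\end{proof}

\begin{lemma}\label{lem:cut}
If $\Lambda$ is not $L$-linked, then there are bounded $f,g\in L^p(\Omega)$ with the
same measurements such that $f$ is $L$-nonseparable and $f\not\sim g$. If $J=\Z$ and
$\Lambda$ is not $0$-linked, then there is an invariant set which contains a left
half-line and misses a right half-line.
\end{lemma}

\begin{proof}
Choose $j<k$ such that $X=X_{jk}$ violates the condition, and put
\[
 S=U_{jk}\cup\big(\Omega\cap(-\infty,t_j+B)\big).
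\]
For $\nu\le j$ we have $I_\nu\subset S$. For $\nu>j$ we have
$S\cap I_\nu=U_{jk}\cap I_\nu$. Hence $S\cap I_\nu$ and $X\cap I_\nu$ are symmetric
about $t_\nu$ for $j<\nu<k$, while $S\cap I_\nu\subset U_{jk}\cap I_k\subset X$ for
$\nu\ge k$. If $X=\emptyset$, then $S$ is invariant, which proves the second
assertion.

Take a bounded positive $w\in L^p(\Omega)$ with $w=1$ on $(t_j-B,t_k+B)$. Let $f=0$ on
$X$, $f=iw$ on $S\setminus X$ and $f=w$ on $\Omega\setminus S$, and let $g=\bar f$.
Then $f$ is $L$-nonseparable. On $I_\nu$ we have $f=-g$ if $\nu\le j$, $f=g$ if
$\nu\ge k$, and $f=\overline{g\circ r_\nu}$ otherwise. By Lemma~\ref{lem:local} the
measurements agree. Since $I_j\setminus X$ and $I_k\setminus X$ have positive
measure, $f\not\sim g$.
\end{proof}

We can now characterize the uniqueness sets.

\begin{theorem}\label{thm:crit}
A time set is an $L$-uniqueness set if and only if it is ergodic and $L$-linked.

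Moreover, when it is not, uniqueness fails for a pair of bounded signals.
\end{theorem}

\begin{proof}
Let $\Lambda$ be ergodic and $L$-linked, and apply Lemma~\ref{lem:glue}. In case (i),
$|f-\lambda g|$ is constant and therefore zero. In case (ii), $|f|$ and $|g|$ equal
the same positive constant and $f\bar g$ is constant. In both cases $f\sim g$.

If $\Lambda$ is not $L$-linked, we use Lemma~\ref{lem:cut}. If $\Lambda$ is not
ergodic, take a mirror pair $(u,v)$ with values in $\{0,1\}$ whose members are not
both constant, and set $f=(2i)^u$, $g=(-2i)^v$. These signals have no zeros and
satisfy \eqref{eq:flip} with $\lambda_j=1$ for all $j$. If $f=\lambda g$ with
$\lambda\in\mathbb T$, then $u=v$ and $(-1)^u=\lambda$, a contradiction.
\end{proof}

For signals in $L^p(\R)$ we have a sufficient condition and a slightly weaker
necessary one. They coincide for the sets in Theorem~\ref{thm:two}.

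\begin{proposition}\label{prop:Lp}
Let $J=\Z$.
\begin{enumerate}
\item If $\Lambda$ is $L$-linked and $0$ is the only invariant function in $L^p(\R)$,
then $\Lambda$ is an $L$-uniqueness set for $L^p(\R)$.
\item If $\Lambda$ is an $L$-uniqueness set for $L^p(\R)$, then it is $L$-linked and
every bounded invariant set is null.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In both cases of Lemma~\ref{lem:glue}, $|f-\lambda g|$ is an invariant function in
$L^p(\R)$ for some $\lambda\in\mathbb T$.

(ii) The first assertion follows from Lemma~\ref{lem:cut}. Let $E$ be a bounded
invariant set with $|E|>0$. Take a positive $w\in L^p(\R)$ which equals $1$ on the
finitely many $I_j$ that meet $E$. Put $f=i^{1_E}w$ and $g=\bar f$. Then
\eqref{eq:flip} holds on these intervals and \eqref{eq:direct} on all others, but
$f\not\sim g$.
\end{proof}

When no gap exceeds $B$, linking is automatic.

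\begin{lemma}\label{lem:short}
Suppose that all gaps are at most $a\le B$. Then $\Lambda$ is $(2B-a)$-linked. If
$(u,v)$ is a mirror pair and $u$ is constant on one $I_j$, then $u$ and $v$ are
constant on $\Omega$.
\end{lemma}

\begin{proof}
The left half of $I_\nu$ lies in $I_{\nu-1}$. By induction, $U_{jk}$ contains
$I_j,\dots,I_{k-1}$ up to null sets. So $X_{jk}$ contains almost all of
$I_{k-1}\cap I_k$, whose length is at least $2B-a$. If $u=c$ on $I_j$, then $v=c$ on
$I_j$. Hence $u=v=c$ on one half of $I_{j\pm1}$, and by \eqref{eq:mirror} on all of
it. Now we repeat the argument.
\end{proof}

The next lemma describes mirror pairs on two neighbouring intervals.

\begin{lemma}\label{lem:pair}
Let $d=t_{j+1}-t_j<2B$. Then $u,v$ satisfy \eqref{eq:mirror} for the indices $j$ and
$j+1$ if and only if there is a $2d$-periodic function $h$ on $\R$ such that
\[
 u(t_j+y)=h(y),\qquad v(t_j+y)=h(-y),\qquad -B<y<d+B .
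\]
\end{lemma}

\begin{proof}
The sufficiency follows by substitution. For the necessity, let $t_j=0$. If
$-B<y<B-d$, then $y\in I_j$ and $-y\in I_{j+1}$, so $u(y)=v(-y)=u(y+2d)$. Thus $u$ has
period $2d$ on $(-B,d+B)$. Let $h$ be its periodic extension. Then
$v(y)=u(-y)=h(-y)$ on $I_j$, and $v(y)=u(2d-y)=h(-y)$ on $I_{j+1}$.
\end{proof}

\begin{corollary}\label{cor:seed}
Suppose that all gaps are at most $a\le B$, and that two consecutive gaps $d,d'$ have
irrational ratio and satisfy $d+d'\le B$. Then $\Lambda$ is a $(2B-a)$-uniqueness set.
\end{corollary}

\begin{proof}
Let $t_j$ be the point between the two gaps and let $(u,v)$ be a bounded mirror pair.
By Lemma~\ref{lem:pair}, $u$ has periods $2d$ and $2d'$ on $I_j$. By
Lemmas~\ref{lem:FW} and \ref{lem:beta}(ii) it is constant there. Now apply
Lemma~\ref{lem:short} and Theorem~\ref{thm:crit}.
\end{proof}

This covers the lattice with one extra point in \cite[Theorem 4.6]{CLSZ}. We turn to
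the density of uniqueness sets. The following count is Levitt's argument on the cost
of an equivalence relation \cite{Levitt95}.

\begin{lemma}\label{lem:count}
Let $K\subset J$ and $E\subset\Omega$. For $x\in\langle E\rangle_K$, let $\rho(x)$ be
the least number of reflections $r_\nu$, $\nu\in K$, needed to move $x$ into $E$. For
$\nu\in K$ put
\[
 E_\nu=\{x\in I_\nu\cap\langle E\rangle_K:\ \rho(r_\nu x)<\rho(x)\}.
\]
Then $|E_\nu|\le B$ and $\langle E\rangle_K=E\cup\bigcup_{\nu\in K}E_\nu$.
\end{lemma}

\begin{proof}
The sets $E_\nu$ and $r_\nu E_\nu$ are disjoint subsets of $I_\nu$ of equal measure. If
$\rho(x)\ge1$ and a shortest sequence for $x$ begins with $r_\nu$, then $x\in E_\nu$.
\end{proof}

\begin{theorem}\label{thm:dens}
Let $J=\Z$ and let $\Lambda$ be an $L$-uniqueness set for $L^p(\R)$. Then
\begin{equation}\label{eq:dens}
 t_k-t_j<(k-j+1)B,\qquad j<k .
\end{equation}
Consequently, for every integer $n\ge1$, each open interval of length $nB$ contains at
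least $n-1$ points of $\Lambda$.

Moreover, $n-1$ cannot be replaced by $n$ for any $n$.
\end{theorem}

\begin{proof}
Write $U=U_{jk}$, $V=V_{jk}$ and $K=\{\nu:j<\nu<k\}$. The set
$(t_j-B,t_k+B)\setminus(U\cup V)$ misses $I_\nu$ for $\nu\notin K$ and is symmetric in
$I_\nu$ for $\nu\in K$. By Proposition~\ref{prop:Lp}(ii) it is null, and
$X_{jk}\ne\emptyset$. Moving a point of $X_{jk}$ into $I_k$, we see that the open set
$U\cap I_k$ is nonempty. Hence $E=I_j\cup(I_k\setminus U)$ has measure less than $4B$.
Since $\langle E\rangle_K=U\cup V$, Lemma~\ref{lem:count} gives
\[
 t_k-t_j+2B=|U\cup V|<4B+(k-j-1)B,
\]
which is \eqref{eq:dens}. If an open interval of length $nB$ contains exactly $m$
points, then \eqref{eq:dens} for the nearest points on its two sides gives
$nB<(m+2)B$.

For the last assertion take $P=2B$ and $0<s<B$ with $s/B$ irrational in
Theorem~\ref{thm:two}, whose proof uses only \eqref{eq:dens} from the present theorem.
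The interval $(s,s+nB)$ contains exactly $n-1$ points of this set.
\end{proof}

\section{Phase retrieval from structured time sets}

\subsection{Paired time sets}
For these sets the answer depends only on which gaps occur, and not on their order or
frequency.

\begin{theorem}\label{thm:paired}
Let $\Lambda$ be a paired time set and let $A$ be its set of gaps. Then $\Lambda$ is an
$L$-uniqueness set if and only if
\[
 \max A\le B,\qquad L\le2B-\max A\qquad\text{and}\qquad\beta(A)\le B,
\]
where $\beta$ is given by \eqref{eq:beta}.
\end{theorem}

\begin{proof}
If the two gaps at $t_{2j+1}$ exceed $B$, then a small interval centred at $t_{2j+1}$
meets no $I_\nu$ with $\nu\ne2j+1$. It is invariant, so $\Lambda$ is not ergodic. We
may thus assume that $\max A\le B$. Since $X_{j,j+1}=I_j\cap I_{j+1}$,
Lemma~\ref{lem:short} shows that $\Lambda$ is $L$-linked if and only if
$L\le2B-\max A$. By Theorem~\ref{thm:crit}, it remains to prove that $\Lambda$ is
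ergodic if and only if $\beta(A)\le B$. Put
\[
 d_j=t_{2j+1}-t_{2j},\qquad Q_j=I_{2j}\cup I_{2j+1}\cup I_{2j+2}.
\]

Suppose that $\beta(A)\le B$, and let $(u,v)$ be a bounded mirror pair. By
Lemma~\ref{lem:pair}, $u$ has period $2d_j$ on $I_{2j}\cup I_{2j+1}$ and on
$I_{2j+1}\cup I_{2j+2}$. Since $|I_{2j+1}|\ge2d_j$, it has period $2d_j$ on $Q_j$. As
$t_{2j+2}=t_{2j}+2d_j$, the function
\[
 h(y)=u(t_{2j}+y),\qquad |y|<B,
\]
does not depend on $j$. Therefore it has all periods $2a$, $a\in A$, on $(-B,B)$. It is
constant by Lemma~\ref{lem:FW}, and $u,v$ are constant by Lemma~\ref{lem:short}.

Suppose that $\beta(A)>B$. By Lemma~\ref{lem:FW} there is a nonconstant $h$ with all
these periods on $(-B,B)$. Let $h_j$ be its $2d_j$-periodic extension to $\R$, and
define
\[
 u(t_{2j}+y)=h_j(y),\qquad v(t_{2j}+y)=h_j(-y),\qquad t_{2j}+y\in Q_j .
\]
The definitions for $j$ and $j+1$ agree on $Q_j\cap Q_{j+1}=I_{2j+2}$. The indices $j$
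for which $Q_j$ contains a given point are consecutive, so $u$ and $v$ are well defined
on $\Omega$. Since $h_j$ has period $2d_j$, \eqref{eq:mirror} holds for the indices
$2j$, $2j+1$ and $2j+2$. Thus $\Lambda$ is not ergodic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gasket}]
Combine Theorem~\ref{thm:paired} with Lemma~\ref{lem:beta}(iii).
\end{proof}

\begin{example}
Let $\tau\in(0,1)$ satisfy $\tau+\tau^2+\tau^3=1$, and put $a_k=(1-\tau^k)B$. The seven
times with gaps $a_1,a_1,a_2,a_2,a_3,a_3$ form a $B$-uniqueness set. Almost every
perturbation of $(a_1,a_2,a_3)$ with the same sum destroys uniqueness.
\end{example}

Indeed, one step takes $(\tau,\tau^2,\tau^3)$ to $(\tau^4,\tau^2,\tau^3)$, which is a
multiple of a permutation of it. So this point lies in
$\mathcal R\setminus\mathbb Q^3$, while $\mathcal R$ has area zero.

\subsection{Two shifted lattices}
Here mirror pairs turn out to be invariant functions of the map in
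Proposition~\ref{prop:CK}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $P>2B$, then \eqref{eq:dens} fails for large $k-j$, and there is no uniqueness in
either sense. Let $P\le2B$. The conditions in Theorem~\ref{thm:crit} and
Proposition~\ref{prop:Lp} are unaffected by translating $\Lambda$ and by dilating
$\Lambda$, $B$ and $L$ together. So we may assume that $P=1$, $B\ge1/2$ and
$0<s\le1/2$. If $s$ is rational, we write $s=m/q$ in lowest terms. Put
\[
 \alpha=\frac1{2s},\qquad \eta=\frac{2B-1}{4s},\qquad Q_n=(n-B,n+s+B).
\]
The proof has four steps.

(a) \emph{Description of the mirror pairs.}
By Lemma~\ref{lem:pair}, a mirror pair is the same as a sequence of $2s$-periodic
functions $h_n$, $n\in\Z$, for which the formulas
\[
 u(n+y)=h_n(y),\qquad v(n+y)=h_n(-y),\qquad n+y\in Q_n,
\]
agree on every $Q_n\cap Q_{n+1}$. Define $H(z,n)=h_n(1/2+2sz)$ on $(\R/\Z)\times\Z$.
The points of $Q_n\cap Q_{n+1}$ are $x=n+1/2+2sz$ with $-\eta<z<1/2+\eta$. At such a
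point the two formulas for $u$ give $H(z,n)$ and $H(z-\alpha,n+1)$. Those for $v$ give
$H(-z-\alpha,n)$ and $H(-z,n+1)$. Hence mirror pairs correspond to the functions $H$
such that, for all $n$,
\begin{equation}\label{eq:H}
\begin{aligned}
 H(z,n)&=H(z-\alpha,n+1), && -\eta<z<1/2+\eta,\\
 H(z,n)&=H(z-\alpha,n-1), && -1/2-\eta<z<\eta .
\end{aligned}
\end{equation}
In particular $H\circ R=H$, where $R(z,n)=(z-\alpha,n+\varepsilon(z))$, and
\begin{equation}\label{eq:H2}
 H(z,n+2)=H(z,n),\qquad |z|<\eta .
\end{equation}

(b) \emph{If \eqref{eq:thr} holds, then the sequence $H(z,\cdot)$ is periodic for
a.e.\ $z$.}
If $s$ is irrational, then $H$ is constant by Proposition~\ref{prop:CK}. This also
shows that $\Lambda$ is ergodic in this case.

If $q$ is even, then $m$ is odd and $m\alpha\in\Z$. Hence
$R^m(z,n)=(z,n+\sigma(z))$, where $\sigma(z)$ is a sum of $m$ terms $\pm1$. So
$\sigma(z)$ is a nonzero period.

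If $q$ is odd, then $\alpha=q/(2m)$ is in lowest terms, and the orbits of
$z\mapsto z-\alpha$ are the cosets of $(2m)^{-1}\Z$ in $\R/\Z$. Condition
\eqref{eq:thr} says that $\eta\ge1/(4m)$, so almost every orbit meets $(-\eta,\eta)$.
Since $H(z-\alpha,\cdot)$ is a shift of $H(z,\cdot)$, the claim follows from
\eqref{eq:H2}.

(c) \emph{If \eqref{eq:thr} holds, then $\Lambda$ is $L$-linked.}
If $\Lambda$ is not $0$-linked, the invariant set in Lemma~\ref{lem:cut} gives a
solution of \eqref{eq:H} which equals $1$ for all sufficiently negative $n$ and $0$ for
all large $n$. By (b) this is impossible under \eqref{eq:thr}. This settles the case
$B=1/2$, in which $L=0$. By \eqref{eq:H2} it is also impossible whenever $B>1/2$,
whatever the value of $s$.

Now let $B>1/2$, fix $j<k$, and take $B_0\in(1/2,B)$. We have just seen that the set
$X_{jk}$ formed with $B_0$ in place of $B$ contains a point $x$. The two sequences of
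reflections used for $x$ can be applied, within the intervals of radius $B$, to every
$y$ with $|y-x|<B-B_0$. They move $y$ into $I_j$ and into $I_k$. Hence $X_{jk}$
contains an open interval of length $2(B-B_0)$. Letting $B_0\to1/2$ along a sequence
for which the centres converge, we find in $X_{jk}$ an open interval of length
$2B-1\ge L$.

(d) \emph{Conclusion.}
If $s$ is irrational, then $\Lambda$ is an $L$-uniqueness set by (b), (c) and
Theorem~\ref{thm:crit}. If $s=m/q$, then $\cos(2\pi qx)$ is invariant and $\Lambda$ is
not ergodic. This proves (i).

Let $p<\infty$, assume \eqref{eq:thr}, and let $u\in L^p(\R)$ be invariant. Then
\[
 \sum_{n}\int_0^1|H(z,n)|^p\,\rmd z\le\frac1{2s}\sum_n\int_{Q_n}|u(x)|^p\,\rmd x<\infty .
\]
So $H(z,\cdot)$ is a periodic sequence in $\ell^p$ for a.e.\ $z$. Hence $u=0$, and
Proposition~\ref{prop:Lp}(i) gives uniqueness.

Finally, suppose that \eqref{eq:thr} fails. Then $q$ is odd and $\eta<1/(4m)$. The set
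\[
 Z=\{z\in\R/\Z:\ \operatorname{dist}(z,(2m)^{-1}\Z)>\eta\}
\]
has positive measure and is invariant under $z\mapsto z-\alpha$. Each orbit in $Z$ has
$m$ points in each half of the circle, so $R^{2m}$ is the identity on $Z\times\Z$. Let
$H$ be the indicator function of $\bigcup_{k=0}^{2m-1}R^k(Z\times\{0\})$. Then
$H\circ R=H$. Since $Z$ avoids the $\eta$-neighbourhoods of $0$ and $1/2$, this gives
\eqref{eq:H} for $z\in Z$. For $z\notin Z$ both sides of \eqref{eq:H} vanish. As
$H(z,n)=0$ for $|n|\ge2m$, the associated $u$ and $v$ are indicator functions of bounded
sets of positive measure. The function $\max\{u,v\}$ is invariant, and
Proposition~\ref{prop:Lp}(ii) shows that uniqueness fails. This proves (ii).
\end{proof}

\begin{example}
Let $B=3$ and $\Lambda=6\Z\cup(2+6\Z)$, so that $q=3$. Then
$(-1,1)\cup(3,5)\cup(7,9)$ is a bounded invariant set.
\end{example}

\begin{remark}
The arrangement of the gaps matters. Let $a_1,a_2\le B$ have irrational ratio. The
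periodic pattern $a_1,a_2,a_1,a_2,\dots$ always gives a $0$-uniqueness set, by
Theorem~\ref{thm:two}. The pattern $a_1,a_1,a_2,a_2,\dots$ gives one only if
$a_1+a_2\le B$, by Theorem~\ref{thm:paired} and Lemma~\ref{lem:beta}(ii).
\end{remark}

\subsection{Periodic signals}
By \cite[Theorem 4.1]{CLSZ}, if $T\le2B$ and $(t_1-t_0)/T$ is irrational, then the
measurements at $t_0$ and $t_1$ determine every $T$-periodic signal among the
$T$-periodic ones, up to a global phase. We now allow an arbitrary period.

\begin{theorem}\label{thm:per}
Let $T>0$, $0\le L\le B$ and $N=\max\{2,\lceil T/B\rceil\}$. There are $N$ times at
which the measurements \eqref{eq:data} determine every $L$-nonseparable $T$-periodic
$f\in L^p_{loc}(\R)$, up to a global phase, among all $T$-periodic functions in
$L^p_{loc}(\R)$.

Moreover, no set of fewer than $N$ times has this property.
\end{theorem}

\begin{proof}
For $N=2$, the existence is the result just quoted. For $N\ge3$, take an irrational
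$\theta\in(0,1)$ and the $N$ times
\[
 0,\ \theta B,\ B,\ \dots,\ (N-2)B,
\]
that is, $\theta B$ and the multiples of $B$ in $[0,(N-2)B]$. By
Corollary~\ref{cor:seed}, they determine $f$ up to a global phase on $(-B,(N-1)B)$. This
interval has length $NB\ge T$.

Now let $F$ be a nonempty set of $M<N$ times. We may assume that they are distinct
modulo $T$. Put $\Lambda=F+T\Z$. It suffices to find a $T$-periodic invariant set $S$
such that neither $S$ nor its complement is null. For then $f=i^{1_S}$ and $g=\bar f$
satisfy \eqref{eq:flip} for all $j$, while $f\not\sim g$.

If $F=\{t\}$, take $S=(t-T/4,t+T/4)+T\Z$. Otherwise $MB<T$. Choose $0<\delta<T-MB$, and
let $E=(0,\delta)+T\Z$ and $S=\langle E\rangle_\Z$. This set is invariant and
$T$-periodic. The sets in Lemma~\ref{lem:count} satisfy $E_{\nu+M}=E_\nu+T$, so the image
of $S$ in $\R/T\Z$ has measure between $\delta$ and $\delta+MB<T$.
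\end{proof}

\begin{remark}
Every counterexample in this paper satisfies \eqref{eq:direct} or \eqref{eq:flip} at each
sampling time. By Lemma~\ref{lem:local}, all the results are therefore unchanged if
further frequencies, or further conjugate symmetric windows in $L^{p'}(\R)$ supported in
$[-B,B]$, are added to \eqref{eq:data}. We make no claim about windows without this
symmetry.
\end{remark}

\end{document}
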